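# One quantifier prefix for Branching-time Strategy Logic with fixed agents and actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knight and Maubert proved that their Branching-time Strategy Logic (BSL) has the same expressive power as Strategy Logic (SL). We show that a small part of SL is enough. We work in their perfect-information setting, where histories record the agents' decisions, with $n$ agents and a finite number $k$ of actions. Every BSL sentence is effectively equivalent to an SL sentence made of $3n+k+2\lceil\log_2k\rceil+4$ existential strategy quantifiers, then $n$ universal ones, then a quantifier-free formula. For $k\ge2$, the number of universal quantifiers in this normal form is optimal, the number of existential ones is optimal up to a constant factor, and a non-elementary growth in length is unavoidable. If any prefix is allowed then, for fixed agents, there is a prenex form with linearly many distinct subformulas and cubic length. In this setting the Nested-Goal fragment of SL is therefore as expressive as BSL. We prove that, for $k\ge2$, the Boolean-Goal fragment is not.

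## 1 Introduction

Alternating-time Temporal Logic [1] describes what coalitions of agents can enforce. Strategy Logic (SL) [2, 7] goes further by naming strategies with variables, which can be quantified anywhere in a formula and bound to agents. To understand this freedom, Mogavero, Murano, Perelli and Vardi [7] classified formulas by quantifier alternation. They also introduced fragments in which quantifiers come in blocks, among them Nested-Goal SL (SL[NG]) and the smaller Boolean-Goal SL (SL[BG]).

Knight and Maubert [4] enlarged the syntax instead. Their Branching-time Strategy Logic (BSL) can unbind agents and quantify over the outcomes of a partial assignment. Their main theorem says that BSL and SL are equiexpressive, with linear translations. The translation into SL spends up to one strategy quantifier per agent on each path quantifier, and leaves these quantifiers under the temporal operators. Their number and their alternation thus grow with the formula.

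For quantification over *propositions*, such growth can be avoided. Laroussinie and Markey showed that Quantified CTL has a prenex normal form [5], and that one alternation suffices on trees [6]. One existential set quantifier, followed by a first-order formula, suffices for regular languages of words (Thomas [12]) and of finite trees (Potthoff [8]). These arguments write auxiliary information on the model. A strategy, however, is visible only through the plays it produces, and SL has no names for actions. Strategies are known to simulate sets in games designed for the purpose, as in the lower bounds of [7] and in Pshenitsyn's recent analysis of satisfiability [9]. A normal form requires a simulation that works in every game.

In this work we give such a simulation and use it to strengthen the theorem of [4], under the semantics of that paper. First, for fixed agents, BSL translates into *prenex* SL with linearly many distinct subformulas and cubic length. Second, and this is our main result, for $n$ agents and $k$ actions the single prefix
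$$\exists^{\,3n+k+2\lceil\log_2k\rceil+4}\ \forall^{\,n}$$
suffices for all of BSL. The second translation is non-elementary. For $k\ge2$ we show that it has to be, that the prefix is close to the shortest of its shape, and that SL[BG] is strictly weaker than BSL. We know of no earlier prenex or bounded-quantifier normal form for full SL.

Section 2 recalls the logics. Section 3 represents sets of nodes by strategies and derives the prenex form. Section 4 proves the main theorem, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Let $AP$ be a countably infinite set of propositions, $Ag=\{a_1,\dots,a_n\}$ the agents and $Act=\{0,\dots,k-1\}$ the actions, with $n,k\ge1$. The set of *decisions* is $D=Act^n$. For a tuple $e$, we write $e[i:=z]$ for the result of replacing its $i$-th entry by $z$.

### 2.1 Concurrent game structures

A concurrent game structure has countably many states labelled by sets of propositions, an initial state, and a transition function that maps a state and a decision to a state. As in [4], histories record the decisions taken. A history from the initial state is thus a word over $D$, and we identify a structure with its unfolding, a *tree* $t:D^*\to2^{AP}$. Every tree is itself such a structure.

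The children of a node $u$ are the nodes $u\cdot d$ with $d\in D$. Every node counts as its own descendant. A *path* is an infinite sequence of nodes, each a child of the previous one, and a *branch* is a path from the root $\varepsilon$.

A *strategy* is a map $D^*\to Act$. An *assignment* gives strategies to some variables and agents. Its *outcomes* from $u$ are the paths from $u$ along which every agent that has a strategy follows it. We evaluate formulas at nodes, which amounts to translating strategies along histories as in [4].

### 2.2 Strategy Logic and its branching-time version

Writing $\exists x$ for $\langle\!\langle x\rangle\!\rangle$, the formulas of SL are
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\exists x\,\varphi\mid(a,x)\varphi .$$
The quantifier ranges over strategies, and $(a,x)$ gives agent $a$ the value of $x$. Temporal operators are evaluated when all agents are bound, along the unique outcome. We use the usual abbreviations, including $\forall$, $\mathsf F$ and $\mathsf G=\neg\mathsf F\neg$. A *sentence* has no free variable and binds every agent above each temporal operator.

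In BSL, temporal operators occur in path formulas under a quantifier $\mathsf E$, with dual $\mathsf A$, that ranges over the outcomes of the current assignment. An operator $(a,?)$ unbinds agent $a$. Sentences are evaluated at the root under the empty assignment, and are *equivalent* if they hold in the same trees.

**Theorem 1** (Knight and Maubert [4]). *Every SL sentence has an equivalent BSL sentence of linear length. Every BSL sentence $\varphi$ has an equivalent SL sentence of length $O(n|\varphi|)$.*

The second translation replaces each $\mathsf E$ by quantifiers and bindings for the agents that are unbound at that point, and erases the unbindings.

A *profile* is a tuple $\bar x=(x_1,\dots,x_n)$ of variables, possibly with repetitions. We write $[\bar x]$ for $(a_1,x_1)\cdots(a_n,x_n)$, and $\bar x(u)$ for the decision that the values of these variables play at $u$.

A sentence is *prenex* if it has the form $\wp\mu$, where $\wp$ is a sequence of quantifiers, $\mu$ is quantifier-free, and all bindings occur in groups $[\bar x]$. Up to vacuous quantifiers, prenex sentences belong to SL[NG].

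The sentences of SL[BG] are the Boolean combinations of propositions and of sentences $\wp\,B([\bar x_1]\psi_1,\dots,[\bar x_m]\psi_m)$. Here $B$ is a Boolean combination and each $\psi_j$ is an LTL formula whose atoms are SL[BG] sentences.

A formula is *explicit* if it is generated by
$$\psi::=p\mid\neg\psi\mid\psi\vee\psi\mid\exists x\,\psi\mid[\bar x]\mathsf X\psi\mid[\bar x](\psi\,\mathsf U\,\psi).$$
Subformulas of explicit formulas are taken with respect to this grammar. To make an SL sentence explicit, rename its bound variables apart, put in front of each temporal operator the bindings that govern it, and delete the original bindings. For fixed $n$ this is linear.

The truth of a formula at $u$ depends on strategies only at descendants of $u$, whereas reaching $u$ constrains them only strictly above $u$. So, for a profile $\bar y$ of distinct variables:

> **(∗)** $\forall\bar y\,[\bar y]\mathsf G\xi$ holds at the root if and only if $[\bar y]\xi$ holds at every node for all values of $\bar y$.

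### 2.3 Cores

In Sections 2.3 to 4, $\varphi$ is an explicit sentence with its bound variables renamed apart. Let $P$ be its set of propositions; we ignore all others. Let $\psi^-$ be the LTL formula obtained from $\psi$ by erasing quantifiers and bindings, and let $\Theta$ be the set of subformulas of $\varphi^-$.

**Definition 1.** The *type* of a path is the set of formulas of $\Theta$ that it satisfies. A node is *settled* if all paths from it have the same type, which is then the type of the node. A *core* of $t$ is a prefix-closed, possibly empty, set of nodes outside which every node is settled.

**Lemma 1.** *Let $u$ lie outside a core and let $\psi$ be a subformula of $\varphi$. Under any assignment, $\psi$ holds at $u$ if and only if $\psi^-$ belongs to the type of $u$.*

*Proof.* We use induction on $\psi$. Propositions, Boolean connectives and quantifiers are immediate. For a temporal operator, all nodes $u_i$ of the outcome from $u$ lie outside the core. By induction, an argument holds at $u_i$ exactly when its erasure holds on the suffix of the outcome from $u_i$. Hence $\psi$ holds at $u$ exactly when the outcome satisfies $\psi^-$. ∎

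## 3 Strategies as sets of nodes

We first define a core by a quantifier-free formula with strategy parameters. We then show that all subsets of this core can be defined in the same way, and deduce the prenex form. In Sections 3.1 and 3.2, $\Theta$ can be any finite set of LTL formulas closed under subformulas. All auxiliary variables are fresh and pairwise distinct.

### 3.1 Defining a core

Take profiles $\bar s,\bar g,\bar y$, and let $\mathrm{tp}(v)$ be the type of the outcome of $\bar s$ from $v$.

**Definition 2.** Let
$$\begin{aligned}
\mathit{dev}&:=\bigvee_{\theta\in\Theta}\neg\big(\mathsf X[\bar s]\theta\leftrightarrow[\bar s]\mathsf X\theta\big),\qquad
\mathit{fork}:=[\bar g]\mathit{dev},\qquad \mathit{live}:=[\bar g]\mathsf F\,\mathit{fork},\\
\mathit{Good}&:=[\bar y]\mathsf G\Big((\mathsf F\,\mathit{fork}\to\mathit{live})\wedge\big(\neg\mathit{live}\to\bigwedge_{\theta\in\Theta}(\theta\leftrightarrow[\bar s]\theta)\big)\Big).
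\end{aligned}$$
A *fork* is a node satisfying $\mathit{fork}$, and $L$ is the set of nodes satisfying $\mathit{live}$. Values of $\bar s,\bar g$ are *good* if $\forall\bar y\,\mathit{Good}$ holds at the root.

The formula $[\bar x]\mathit{dev}$ holds at $u$ exactly when $\mathrm{tp}(u\cdot\bar x(u))\ne\mathrm{tp}(u\cdot\bar s(u))$. By (∗), values are good exactly when $L$ is the set of nodes that have a fork as a descendant and every node outside $L$ is settled. In that case $L$ is a core.

**Lemma 2.** *Every tree admits good values.*

*Proof.* For each unsettled node, choose two paths from it of different types and extend them back to the root. List the resulting countably many branches without repetition as $\pi_0,\pi_1,\dots$. At a node $v$, let $\bar s$ follow the first listed branch through $v$, if there is one. The branch $\pi_j$ shares only finitely many nodes with $\pi_0,\dots,\pi_{j-1}$, so it follows $\bar s$ from some point on.

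Call a node *splitting* if $\mathrm{tp}$ is not constant on its children. Suppose that $u$ has no splitting descendant, and let $u_0u_1\dots$ be a path from $u$ that follows $\bar s$ from $u_m$ on. Its suffix from $u_m$ has type $\mathrm{tp}(u_m)$. The type of a path is determined by its first label and the type of its tail, and $\mathrm{tp}(u_{i+1})=\mathrm{tp}(u_i\cdot\bar s(u_i))$. By downward induction, the suffix from $u_i$ has type $\mathrm{tp}(u_i)$ for every $i\le m$.

Thus all paths from $u$ that eventually follow $\bar s$ have the same type. By the choice of the branches, $u$ is settled.

At a splitting node, let $\bar g$ choose a child whose $\mathrm{tp}$ differs from that of the child chosen by $\bar s$. At any other node with a splitting descendant, let $\bar g$ move towards a nearest one. The forks are then the splitting nodes, and $L$ is the set of nodes with a splitting descendant. These values are good. ∎

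### 3.2 Defining its subsets

Fix good values. For profiles $\bar x,\bar x'$ and $0\le i\le n$, let $\bar x^{(i)}=(x'_1,\dots,x'_i,x_{i+1},\dots,x_n)$. For $\gamma\in\{\mathit{dev},\mathsf X\,\mathit{live}\}$ and a further variable $z$, put
$$\mathit{sw}(\bar x,\bar x',\gamma,z):=\bigvee_{i=1}^n\Big(\bigwedge_{0\le j<i}\neg[\bar x^{(j)}]\gamma\ \wedge\ [\bar x^{(i)}]\gamma\ \wedge\ \big[\bar x^{(i)}[i:=z]\big]\gamma\Big).$$
Its truth at $u$ depends on $z$ only through $z(u)$, and it is false if $[\bar x]\gamma$ holds at $u$.

Suppose that $[\bar x]\gamma$ fails and $[\bar x']\gamma$ holds at $u$, and let $i$ be least such that $[\bar x^{(i)}]\gamma$ holds. Then $z(u)=x'_i(u)$ makes $\mathit{sw}$ true, and $z(u)=x_i(u)$ makes it false. In this case $z$ can store one bit at $u$.

**Definition 3.** For a profile $\bar h$ and variables $z,z'$, let
$$\begin{aligned}
\mathit{bit}(z)&:=\mathit{sw}(\bar s,\bar g,\mathit{dev},z),\\
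\mathit{read}(z)&:=[\bar g]\big(\neg\mathit{fork}\ \mathsf U\ (\mathit{fork}\wedge\mathit{bit}(z))\big),\\
\mathit{mark}(\bar h,z,z')&:=\mathit{live}\wedge\Big((\mathit{fork}\wedge\mathit{bit}(z))\vee\big(\neg\mathit{fork}\wedge\mathit{sw}(\bar h,\bar g,\mathsf X\,\mathit{live},z)\big)\\
&\hspace{6em}\vee\big(\neg\mathit{fork}\wedge[\bar h]\mathsf X\,\mathit{read}(z')\big)\Big).
\end{aligned}$$
Values of $\bar h$ are *proper* if $\bar h(u)\ne\bar g(u)$ for all $u\in L$.

Proper values exist: if $L\neq\emptyset$ there is a fork, so $|D|\ge2$.

For $v\in L$, let $v^*$ be the first fork on the outcome of $\bar g$ from $v$. Then $\mathit{read}(z)$ holds at $v$ exactly when $\mathit{bit}(z)$ holds at $v^*$, and the choice of $z(v^*)$ can make this true or false. Outside $L$, $\mathit{read}(z)$ is false.

**Lemma 3.** *The formula $\mathit{mark}(\bar h,z,z')$ always defines a subset of $L$. If $\bar h$ is proper, every subset of $L$ is obtained for some values of $z,z'$.*

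*Proof.* The first claim is clear. For the second, there are three kinds of nodes $u\in L$.

1. If $u$ is a fork, the mark equals $\mathit{bit}(z)$, which $z(u)$ sets freely.
2. If $u$ is not a fork, then $u\cdot\bar g(u)\in L$. If moreover $u\cdot\bar h(u)\notin L$, only the second disjunct can hold, and $z(u)$ sets it freely.
3. Otherwise only the third disjunct can hold. It is set freely by the value of $z'$ at $(u\cdot\bar h(u))^*$.

In the third case, $u$ is the last node at which the route from the root to $(u\cdot\bar h(u))^*$ departs from $\bar g$. Distinct nodes of the third kind therefore use distinct forks, and all the choices are independent. ∎

If $Y$ is a mark with its own variables $\bar h,z,z'$, we write $\exists Y$ and $\forall Y$ for quantification over these variables. By Lemma 3, this is quantification over all subsets of $L$.

### 3.3 Prenex form

We can now move quantifiers out of a temporal operator by selecting the position at which they are used. This is the method used for Quantified CTL in [5]. Lemma 1 takes care of the positions outside the core.

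**Theorem 2.** *For fixed $Ag$, every BSL sentence of length $m$ can be translated in polynomial time into an equivalent prenex SL sentence with $O(m)$ distinct subformulas and length $O(m^3)$. The translation does not depend on $Act$.*

*Proof.* By Theorem 1 we may start from an explicit sentence $\varphi$ of length $O(m)$. For each subformula $\psi$ we build a formula $\wp_\psi\mu_\psi$, with $\mu_\psi$ quantifier-free, that is equivalent to $\psi$ at every node whenever $\bar s,\bar g$ are good.

Propositions, Boolean connectives and quantifiers follow the usual prenexing rules. The formula $[\bar x]\mathsf X\psi$ becomes $\wp_\psi[\bar x]\mathsf X\mu_\psi$.

Let $\psi=[\bar x](\psi_1\mathsf U\psi_2)$, and let $\wp_1\mu_1$ and $\wp_2\mu_2$ be the translations of its arguments. Take fresh marks $Y,Z$, put $\mathit{stop}:=Y\vee\neg\mathit{live}$, and translate $\psi$ as
$$\begin{aligned}
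\exists Y\,\forall Z\,\wp_1\wp_2\Big(&[\bar x]\big(\neg\mathit{stop}\ \mathsf U\ ((Y\wedge\mu_2)\vee(\neg\mathit{live}\wedge[\bar s]\psi^-))\big)\\
\wedge\ \neg&[\bar x]\big((\neg\mathit{stop}\wedge\neg Z)\ \mathsf U\ (\neg\mathit{stop}\wedge Z\wedge\neg\mu_1)\big)\Big).
\end{aligned}$$

Let $u_0u_1\dots$ be the outcome of $\bar x$. Let $j$ be its first position satisfying $\mathit{stop}$ and $i$ its first position in $Z$, with value $\infty$ if there is none. The first conjunct says that $j$ is finite, and that $u_j$ satisfies $\mu_2$ if $u_j\in L$ and $[\bar s]\psi^-$ otherwise. The second says that $u_i$ satisfies $\mu_1$ if $i<j$.

The positions $i,j$ do not depend on the variables of $\wp_1\wp_2$, so these prefixes can be moved onto $\mu_1$ and $\mu_2$. Every node before $u_j$ lies in $L$ and can be selected by $Z$. By Lemma 1, the translation thus says that, for some $Y$:

- $j$ is finite and $\psi_1$ holds at $u_0,\dots,u_{j-1}$;
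- $u_j$ satisfies $\psi_2$ if $u_j\in L$, and satisfies $\psi$ otherwise.

This implies $\psi$ at $u_0$. Conversely, if $\psi$ holds at $u_0$ with witness $u_l$, take $Y=\{u_l\}\cap L$.

By Lemma 2, $\varphi$ is equivalent to $\exists\bar s\,\exists\bar g\,\forall\bar y\,\wp_\varphi(\mathit{Good}\wedge\mu_\varphi)$. The formulas $\mathit{dev}$ and $\mathit{Good}$ have $O(m)$ distinct subformulas and length $O(m^2)$. Each inductive step uses the translations of its arguments once. It adds $O(1)$ quantifiers, $O(1)$ further distinct subformulas and $O(m^2)$ symbols. ∎

## 4 A fixed quantifier prefix

We now bound the number of quantifiers. The plan is classical: guess a run of a tree automaton and check it on every branch. Two things stand in the way. The automaton knows the names of actions, which SL does not, and its number of states grows with $\varphi$. We treat these in turn. In Section 4.1, $\bar s,\bar g$ have good values.

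### 4.1 Naming the actions

Take variables $c_0,\dots,c_{k-1}$, and let $\bar c_d=(c_{d_1},\dots,c_{d_n})$ for $d\in D$. An action is *named* at $u$ if it equals some $c_\alpha(u)$. We do not ask that all actions be named, since some of them may be indistinguishable. A weaker condition suffices.

Let $\Gamma=\{\mathit{live}\}\cup\{[\bar s]\theta:\theta\in\Theta\}$. The *colour* of a node is the set of formulas of $\Gamma$ that it satisfies. Actions $\beta,\beta'$ are *twins* at $u$ if $u\cdot e[i:=\beta]$ and $u\cdot e[i:=\beta']$ have the same colour for all $e\in D$ and all $i$.

**Definition 4.** Values of $c_0,\dots,c_{k-1}$ are *faithful* if, at every $u\in L$:

- **(F1)** each child of $u$ in $L$ equals $u\cdot\bar c_d(u)$ for at least one $d$;
- **(F2)** each child of $u$ in $L$ equals $u\cdot\bar c_d(u)$ for at most one $d$;
- **(F3)** every action has a named twin.

Define $\iota:D^*\to D^*$ by $\iota(\varepsilon)=\varepsilon$ and $\iota(v\cdot d)=\iota(v)\cdot\bar c_d(\iota(v))$. For faithful values, (F1) and (F2) show by induction on depth that $\iota$ restricts to a bijection $\iota^{-1}(L)\to L$ that preserves the child relation.

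The *view* is the following labelling of $D^*$ over a finite alphabet:
$$V(v)=\begin{cases}(1,\,t(\iota(v)))&\text{if }\iota(v)\in L,\\ (0,\,\text{the type of }\iota(v))&\text{if }\iota(v)\text{ is a prefix-minimal node outside }L,\\ \bot&\text{otherwise.}\end{cases}$$
The *plain view* of a tree $t'$ with a core $L'$ is defined in the same way, with the identity in place of $\iota$.

**Lemma 4.** *Suppose that the $c_\alpha$ are faithful in $t$, and that $V$ is the plain view of a tree $t'$ with a core $L'$. Then $t\models\varphi$ if and only if $t'\models\varphi$.*

*Proof.* We have $L'=\iota^{-1}(L)$. If $L$ is empty, the two roots have the same type and Lemma 1 applies. Assume that $L$ is not empty.

For $u\in L$, choose a map $\rho_u:Act\to Act$ that fixes the named actions and sends every other action to a named twin. Say that strategies $\sigma$ in $t$ and $\sigma'$ in $t'$ *match* if
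$$\rho_u(\sigma(u))=c_{\sigma'(v)}(u)\qquad\text{for all }v\in L'\text{ and }u=\iota(v).$$
The maps $\rho_u$ and $\alpha\mapsto c_\alpha(u)$ have the same image, and $\iota$ is a bijection from $L'$ to $L$. So every strategy on either side matches one on the other side.

Let matching profiles play $d$ at $v\in L'$ and $e$ at $u=\iota(v)$. Applying $\rho_u$ to each coordinate of $e$ gives $\bar c_d(u)$. Doing so one coordinate at a time shows that $u\cdot e$ and $\iota(v\cdot d)$ have the same colour. There are two cases.

- They both lie in $L$. By (F1), all actions of $e$ are named, so $u\cdot e=\iota(v\cdot d)$.
- They both lie outside $L$. Then $v\cdot d\notin L'$, and $u\cdot e$ has the same type in $t$ as $v\cdot d$ has in $t'$.

The two outcomes therefore correspond under $\iota$ while they stay in the cores. If they leave, they do so at the same step, at nodes that agree on all subformulas of $\varphi$ by Lemma 1.

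We now show by induction that, under matching assignments, each subformula has the same value at $v\in L'$ in $t'$ as at $\iota(v)$ in $t$. Propositions are recorded in $V$, Boolean connectives are immediate, and quantifiers use the existence of matching strategies. The value of a next formula is that of its argument at the next node. The value of an until formula is determined by the values of its arguments at the core nodes of the outcome, together with its own value at the first node outside the core, if any. In both cases these data agree. Taking $v=\varepsilon$ concludes the proof. ∎

Faithfulness can be checked with the universal variables $\bar y$ alone. Let $\kappa=\lceil\log_2k\rceil$, and let $B_1,\dots,B_\kappa$ be marks that share one profile $\bar h$ and have two variables each of their own. Write $\bar x\approx\bar x'$ for $\bigwedge_{\gamma\in\Gamma}([\bar x]\mathsf X\gamma\leftrightarrow[\bar x']\mathsf X\gamma)$.

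**Definition 5.** Let $\mathit{like}(z,\alpha):=\bigwedge_{d\in D}\bigwedge_{j=1}^n\big(\bar c_d[j:=z]\approx\bar c_d[j:=c_\alpha]\big)$, and
$$\begin{aligned}
f_1&:=[\bar y]\mathsf X\,\mathit{read}(y_1)\to\bigvee_{d\in D}[\bar c_d]\mathsf X\,\mathit{read}(y_1),\\
f_2&:=\bigwedge_{d,d'}\Big([\bar c_d]\mathsf X\,\mathit{live}\to\bigvee_{j=1}^\kappa\neg\big([\bar c_d]\mathsf XB_j\leftrightarrow[\bar c_{d'}]\mathsf XB_j\big)\Big),\\
f_3&:=\bigwedge_{i=1}^n\Big(\big(\bigvee_\alpha\mathit{like}(y_i,\alpha)\big)\wedge\bigwedge_\alpha\big(\mathit{like}(y_i,\alpha)\to\bar y\approx\bar y[i:=c_\alpha]\big)\Big).
\end{aligned}$$
In $f_2$, the pair $d,d'$ ranges over decisions that differ in exactly one coordinate. Put $\mathit{Name}:=[\bar y]\mathsf G(\mathit{live}\to f_1\wedge f_2\wedge f_3)$.

The formula $f_1$ tests equality of nodes with a universally quantified set, as is also done in [9]. Here $y_1$ both helps to select a child and supplies the set.

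**Lemma 5.** *If $\forall\bar y\,\mathit{Name}$ holds at the root, the $c_\alpha$ are faithful. Conversely, if $\bar h$ is proper and each $c_\alpha$ is the constant strategy $\alpha$, then $\forall\bar y\,\mathit{Name}$ holds for some choice of $B_1,\dots,B_\kappa$.*

*Proof.* Assume $\forall\bar y\,\mathit{Name}$ and let $u\in L$. By (∗), $f_1,f_2,f_3$ hold at $u$ for all values of $\bar y$.

(F1) Let $u\cdot e\in L$, and set $\bar y(u)=e$. The forks $v^*$, for children $v\in L$ of $u$, are distinct and lie strictly below $u$. So we can choose $y_1$ there so that $\mathit{read}(y_1)$ holds at $u\cdot e$ and at no other child. Then $f_1$ gives $d$ with $\bar c_d(u)=e$.

(F2) Suppose that $\bar c_d(u)=\bar c_{d''}(u)$ leads into $L$ and that $d_i\ne d''_i$. Then $d'=d[i:=d''_i]$ leads to the same child as $d$, contradicting $f_2$.

(F3) The truth of $\mathit{like}(z,\alpha)$ at $u$ depends on $z$ only through $z(u)$. Given an action $\beta$, the first part of $f_3$ yields an $\alpha$ for which it holds when $z(u)=\beta$. For any $e$ and $i$, apply the second part with $\bar y(u)=e[i:=\beta]$. This shows that $\beta$ and $c_\alpha(u)$ are twins.

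For the converse, use Lemma 3 to make $B_1,\dots,B_\kappa$ spell, at each node $u\cdot e\in L$, the binary code of $(e_1+\dots+e_n)\bmod k$. This gives $f_2$. Taking $d=\bar y(u)$ gives $f_1$. Finally, $\mathit{like}(z,\alpha)$ now says that $z(u)$ and $\alpha$ are twins, which gives $f_3$. ∎

### 4.2 Storing a run in two sets

Let $R$ be the set of plain views of the pairs $(t',L')$ such that $t'\models\varphi$ and $L'$ is a core of $t'$. This set is definable in monadic second-order logic (MSO) over $D^*$, with one successor function per decision. Indeed, a strategy is a partition of the nodes into $k$ sets, and a path is a set of nodes. The semantics of SL and LTL, and the definitions of core and plain view, can then be written in MSO directly. It remains to quantify $t'$ and $L'$ existentially.

We use Rabin's theorem [10] in its parity form [13]. From an MSO sentence over labelled $D$-ary trees one can compute an equivalent nondeterministic parity tree automaton, and acceptance of a regular tree by such an automaton is decidable.

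Let $\mathcal A$ be an automaton for $R$, with states $Q$, initial state $q_{\rm in}$ and priority function $\Omega$. A run is accepting if, on every branch, the largest priority seen infinitely often is even. Enumerate $Q\times\Omega(Q)$ as $(q_j,r_j)$, $0\le j<\ell$.

Following the idea of [12, 8], we record the run only every $\ell$ levels. A node of a view is *inner* if its letter has the form $(1,\cdot)$, and *deep* if it has an inner descendant at distance $\ell$. Inner nodes and deep nodes both form prefix-closed sets. Below a node that is not deep, all letters at distance greater than $\ell$ are $\bot$.

Let $S,M$ be sets of inner nodes. Let $j(v)$ be the least $j<\ell$ such that $v$ has a descendant in $M$ at distance $j$, or $0$ if there is none. Put $q(v)=q_{j(v)}$ and $r(v)=r_{j(v)}$.

**Definition 6.** The pair $(S,M)$ is a *certificate* for a view $V$ if the following hold.

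- **(C1)** If the root is deep, it belongs to $S$ and $q(\varepsilon)=q_{\rm in}$. Otherwise $\mathcal A$ accepts $V$.
- **(C2)** Every $v\in S$ is deep, and its strict descendants in $S$ at distance at most $\ell$ are exactly its deep descendants at distance $\ell$. Moreover, there is a partial run of $\mathcal A$ on the descendants of $v$ at distance at most $\ell$, starting in $q(v)$, such that for each $w$ at distance $\ell$:
  - if $w$ is deep, its state is $q(w)$, and $r(w)$ is the largest priority from $v$ to $w$;
  - otherwise, $\mathcal A$ accepts the subtree of $V$ at $w$ from the state of $w$.
- **(C3)** On every branch that meets $S$ infinitely often, the largest value that $r$ takes infinitely often on $S$ is even.

**Lemma 6.** *$\mathcal A$ accepts a view if and only if the view has a certificate.*

*Proof.* If the root is not deep, no node is, and the claim follows from (C1) with $S=\emptyset$. Assume that the root is deep. Call *checkpoints* the deep nodes whose depth is a multiple of $\ell$.

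Given an accepting run, let $S$ be the set of checkpoints. For $v\in S$, choose $j$ such that $q_j$ is the state at $v$ and, unless $v$ is the root, $r_j$ is the largest priority from the previous checkpoint to $v$. Put in $M$ one inner descendant of $v$ at distance $j$. Distinct checkpoints have disjoint sets of descendants at distance less than $\ell$, so $j(v)=j$. Conditions (C1)–(C3) follow.

Conversely, by induction on depth, (C1) and (C2) force $S$ to be the set of checkpoints. The partial runs of (C2) agree at the checkpoints. Glue them together, and attach accepting runs at their endpoints that are not deep. This gives a run on $V$ from $q_{\rm in}$. A branch either enters one of the attached runs or meets $S$ infinitely often. In the latter case it is accepting by (C3). ∎

### 4.3 The normal form

Let $S$ and $M$ now be two more marks with the shared profile $\bar h$. Through $\iota^{-1}$ they define sets of inner nodes of the view. For $\gamma\in P\cup\Gamma\cup\{S,M\}$, the formula
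$$[\bar c_{d^1}]\mathsf X\cdots[\bar c_{d^m}]\mathsf X\,\gamma$$
holds at $\iota(v)$ exactly when $\gamma$ holds at $\iota(v\cdot d^1\cdots d^m)$. If $v$ is inner or is the root, these formulas with $m\le2\ell$ determine the view and the two sets on all descendants of $v$ within distance $2\ell$.

Condition (C1) at the root, condition (C2) at $v$, and the value $r(v)$ depend only on this finite pattern. They are also computable from it, because the subtrees tested for acceptance carry $\bot$ everywhere beyond the pattern and are thus regular. We can therefore compute Boolean combinations $\mathit{init}$, $\mathit{step}$ and $\mathit{prio}_r$ of the displayed formulas that express (C1), (C2) at $v$, and $r(v)=r$. With $r,r'$ ranging over $\Omega(Q)$, put
$$\mathit{Run}:=\mathit{init}\wedge[\bar y]\mathsf G(S\to\mathit{step})\wedge[\bar y]\bigwedge_{r\text{ odd}}\Big(\mathsf{GF}(S\wedge\mathit{prio}_r)\to\bigvee_{r'>r}\mathsf{GF}(S\wedge\mathit{prio}_{r'})\Big).$$

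A branch that meets $S$ infinitely often stays in $L$. For good and faithful values, $\iota$ is a bijection between inner nodes and $L$, and hence between branches of inner nodes and branches within $L$. For such values, $\forall\bar y\,\mathit{Run}$ says precisely that the two sets form a certificate.

**Theorem 3.** *Over $n$ agents and $k$ actions, every BSL sentence is effectively equivalent to a prenex SL sentence*
$$\exists x_1\cdots\exists x_K\,\forall y_1\cdots\forall y_n\ \mu,\qquad K=3n+k+2\lceil\log_2k\rceil+4,$$
*with $\mu$ quantifier-free.*

*Proof.* By Theorem 1 we may start from an explicit sentence $\varphi$. Let $\mu=\mathit{Good}\wedge\mathit{Name}\wedge\mathit{Run}$. Quantify existentially the $3n$ variables of $\bar s,\bar g,\bar h$, the $k$ variables $c_\alpha$, and the two variables of each of the $\kappa+2$ marks $B_1,\dots,B_\kappa,S,M$.

Suppose that $t\models\varphi$. Choose good values by Lemma 2, a proper $\bar h$, and values of the $c_\alpha$ and $B_j$ as in the second part of Lemma 5. The view is then the plain view of $(t,L)$, so it belongs to $R$. By Lemma 6 it has a certificate, and by Lemma 3 the marks $S,M$ can define it. Thus $\forall\bar y\,\mu$ holds.

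Conversely, suppose that $\forall\bar y\,\mu$ holds in $t$ for some values. They are good by definition and faithful by Lemma 5, so the view has a certificate. By Lemma 6 it belongs to $R$, that is, it is the plain view of some $(t',L')$ with $t'\models\varphi$. Lemma 4 gives $t\models\varphi$. ∎

Applying the theorem to the negation of a sentence shows that the prefix $\forall^K\exists^n$ also suffices.

**Corollary 1.** *Over $n$ agents and $k$ actions, BSL, SL and SL[NG] are all equiexpressive with the fragment of SL that has one quantifier alternation and $K+n$ variables.*

## 5 Limits of the normal form

In this section $n\ge1$ and $k\ge2$ are fixed. We consider in turn the length of the prefix, the nesting of goals and the size of the translation.

### 5.1 Number of quantifiers

**Proposition 1.** *A prenex sentence equivalent to $\mathsf{AG}p$ has at least $n$ universal quantifiers, and one equivalent to $\mathsf{EF}\neg p$ has at least $n$ existential quantifiers. A prenex $\exists^*\forall^*$ sentence equivalent to $\bigwedge_{\alpha<k}\mathsf{EX}p_\alpha$ has at least $k$ existential quantifiers.*

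*Proof.* Suppose that $\wp\mu$ has fewer than $n$ universal quantifiers and holds in the tree $t_0$ labelled $\{p\}$ everywhere. Write $\mu$ in explicit form and let $m$ be its temporal depth. Its value in $t_0$ does not depend on the assignment, so it is always true there. Let $w\in D^*$ contain every decision, and let $t_1$ differ from $t_0$ only in that $p$ fails at $w^{m+1}$.

Give the existential variables the constant strategy $0$, and the universal ones any values. Every profile contains an existential variable or repeats a variable, so there is a decision that it never plays. Hence no outcome runs from $w^j$ to $w^{j+1}$.

Let $W_j$ consist of the prefixes of $w^j$ and the nodes that are not prefixes of $w^{m+1}$. For $j<m$, an outcome that starts in $W_j$ stays in $W_{j+1}$. The two trees agree on $W_m$. By induction, subformulas of temporal depth at most $i$ have the same value in both trees on $W_{m-i}$. So $\mu$ holds at the root of $t_1$. Thus $t_1\models\wp\mu$, although $t_1\not\models\mathsf{AG}p$. The second claim follows by negation.

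For the third, let $t$ label each child $e$ of the root by $\{p_{e_1}\}$ and all other nodes by $\emptyset$. Suppose that an $\exists^*\forall^*$ sentence with fewer than $k$ existential quantifiers holds in $t$. Its witnesses omit some action $\alpha$ at the root. Let $\rho:Act\to Act$ send $\alpha$ to another action and fix the rest, and let $t'$ label $e$ by $\{p_{\rho(e_1)}\}$ instead.

The quantifier-free part has the same value in $t'$ under an assignment as it has in $t$ after $\rho$ is applied to all actions at the root. This operation leaves the witnesses unchanged. So the sentence holds in $t'$, where $\mathsf{EX}p_\alpha$ fails. ∎

An $\exists^*\forall^*$ prefix that serves for all of BSL therefore has at least $\max(n,k)$ existential and $n$ universal quantifiers. Theorem 3 uses $O(\max(n,k))$ and exactly $n$.

### 5.2 Boolean goals

For a non-empty binary word $w=w_0\dots w_{N-1}$, define a tree $t_w$ as follows. A node of depth $i<N$ is labelled $\{p\}$ if $w_i=1$. A node of depth at least $N$ is labelled $\{q\}$ if $a_1$ plays $0$ in its $N$-th decision. All other labels are empty.

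**Lemma 7.** *For every MSO sentence $\Phi$ over binary words there is an SL sentence of length $O(|\Phi|)$ that holds in $t_w$ if and only if $w\models\Phi$.*

*Proof.* Apply Sections 3.1 and 3.2 with $\Theta$ the set of subformulas of $\mathsf Fq$. Nodes of depth less than $N$ are unsettled, and the other nodes are not forks. So, for all good values, $L$ is the set of nodes of depth less than $N$. The first $N$ nodes of the outcome of $\bar g$ from the root stand for the positions of $w$.

Represent each variable of $\Phi$ by a mark with its own variables. Restrict the mark $Y$ of a first-order variable by $[\bar g](\neg Y\,\mathsf U\,(Y\wedge\mathsf{XG}\neg Y))$. Translate membership and equality by $[\bar g]\mathsf F(Y\wedge Z)$, order by $[\bar g]\mathsf F(Y\wedge\mathsf{XF}Z)$, and the letter predicate by $[\bar g]\mathsf F(Y\wedge p)$. If $\Phi'$ is the result, then $\exists\bar s\,\exists\bar g\,((\forall\bar y\,\mathit{Good})\wedge\Phi')$ is as required, by Lemmas 2 and 3. ∎

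**Proposition 2.** *SL[BG] is strictly less expressive than SL, and hence than SL[NG] and BSL.*

*Proof.* Call a family of circuits *small* if it has constant depth and size polynomial in $N$, with negation gates and unbounded fan-in conjunctions and disjunctions. The parity of $N$ bits has no small circuits [3]. Parity is MSO-definable, so by Lemma 7 it suffices to show that the value of any SL[BG] sentence in $t_w$ is computed from $w$ by small circuits.

Sort the nodes of $t_w$ into $N+2$ classes: one for each depth $i<N$, and two final classes according to whether $q$ holds. Nodes of the same class have identical subtrees. We show by induction on sentences that the value on each class has small circuits, with bounds independent of the class. On the final classes this value is constant. Propositions and Boolean connectives are immediate.

Consider $\wp\,B([\bar x_1]\psi_1,\dots,[\bar x_m]\psi_m)$ at depth $i<N$. A path from there visits the classes $i,\dots,N-1$ and then stays in one final class, which we call its *kind*. For each kind, the value of $\psi_j$ is computed from the values of its atoms by small circuits, since each until is a disjunction of at most $N+1$ conjunctions.

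Given $N$ and the starting node, the kind of an outcome depends on the assignment but not on $w$. So the value of the sentence is a Boolean function of these $2m$ values, and this function does not depend on $w$. It has a circuit whose size depends only on $m$. ∎

### 5.3 Size of the translation

**Proposition 3.** *There is no elementary function $f$ such that every BSL sentence $\varphi$ has an equivalent prenex $\exists^*\forall^*$ sentence of length at most $f(|\varphi|)$.*

*Proof.* Let $\psi$ be a prenex $\exists^*\forall^*$ sentence. Write its quantifier-free part in explicit form, and let $C$ be the set of subformulas of this part, so that $|C|\le|\psi|$. Let $\mathrm{sig}(t,\chi,\chi')\subseteq C$ be the set of those true at the root of $t$, where $\chi$ gives values to the existential variables and $\chi'$ to the universal ones. The set
$$T(t)=\big\{\{\mathrm{sig}(t,\chi,\chi'):\chi'\}:\chi\big\}$$
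determines whether $t\models\psi$.

By the one-step expansion of until, the value of $\mathrm{sig}$ is determined by the root label, the actions of the variables at the root, and its values in the immediate subtrees. An assignment is an independent choice of root actions and of an assignment in each of these subtrees. Hence $T(t)$ is determined by the root label and the values of $T$ on the immediate subtrees.

For a letter $b$ and a non-empty word $w$, all immediate subtrees of $t_{bw}$ equal $t_w$. So $T(t_{bw})$ is a function of $b$ and $T(t_w)$. In a shortest $w$ with $t_w\models\psi$, distinct non-empty suffixes therefore give distinct values of $T$, and
$$|w|\le2^{2^{2^{|\psi|}}}.$$

With Lemma 7 and Theorem 1, an elementary $f$ would thus give an elementary bound on the shortest model of any satisfiable first-order sentence over finite binary words with order. Exhaustive search would then decide satisfiability of such sentences in elementary time. This is impossible by Stockmeyer's theorem [11]. ∎

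## 6 Conclusion

Once agents and actions are fixed, the equivalence of BSL and SL can be sharpened to a single quantifier prefix. One guesses $O(n+k)$ strategies and tests them against one universally chosen profile. With at least two actions, nested goals and a non-elementary cost in length are necessary for this. If the prefix may grow with the formula, polynomial length is enough.

Our proofs assume perfect information, and they use the fact that histories record decisions, which provides the proper values in Lemma 3. We do not claim the normal forms for histories made of states only, as in [7], where a node may have a single child. Two quantitative questions also remain: the exact number of existential quantifiers needed, which lies between $\max(n,k)$ and $K$ for $k\ge2$, and whether the cubic length in Theorem 2 can be made linear.
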